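# Zero temperature dynamics of binary neural networks with an indefinite quadratic energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study asynchronous heat bath dynamics of $N$ binary neurons with finitely many binary patterns, coupled by an arbitrary symmetric matrix. For initial overlaps outside finitely many hyperplanes, the local fields have a deterministic limit as $N\to\infty$ and the temperature tends to zero, in either order. So do the overlaps, if the matrix is invertible. The limiting path is piecewise linear and never returns to a region it has left. No definiteness or genericity is assumed. The proof rests on a stability estimate that does not depend on the dimension. This estimate also gives a law of large numbers for couplings of infinite rank that are differences of bounded positive definite kernels, in the presence of an arbitrarily weak, decaying Gaussian field.

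## 1 Introduction

At positive temperature, a mean field network with finitely many patterns follows a smooth differential equation in the thermodynamic limit [6]. At zero temperature this equation is discontinuous and may have many solutions. The randomness of single spin flips can then survive on the macroscopic scale.

Malyshev and Spieksma [10] showed that for Hebb's rule this scattering is exceptional. From an open dense set of initial states the limit is deterministic, piecewise linear and acyclic. They expected similar results for negative definite energies, and deferred the question of which quadratic energies admit such a picture.

We show that all of them do, if the state is described by the overlaps that enter the energy. In the finer random walk representation of [10] the limit can fail to exist.

Inhibition creates a difficulty that Hebb's rule does not have. A path can be caught by a hyperplane on which some local field vanishes, and slide along it. Open sets of initial states therefore collapse in finite time onto sets of lower dimension. If such a set were then carried into a separatrix, the law of large numbers would fail on an open set. This does happen for a cubic energy (Section 3). We prove that it cannot happen for a quadratic one, however the couplings are tuned.

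It is known that limit points of Markov chains with discontinuous drift solve a differential inclusion [7], so the issue is uniqueness. For a convex energy the flow is contracting [4]. For a concave energy the backward flow is Lipschitz, and uniqueness holds almost everywhere; see [5], and [9] for a recent account. Swenson, Murray and Kar [13] proved almost everywhere uniqueness for the related best response dynamics of regular potential games, by showing that volume does not collapse. For an indefinite energy the flow may both collapse and split. The divergence of the vector field is then a singular measure of both signs, which also rules out the theory in [1].

Our starting point is that the indefinite quadratic form, evaluated on the difference of two paths, is monotone in time after a rescaling. Such forms are familiar as Lyapunov functions in hyperbolic dynamics [8]. Monotonicity makes the problem Lipschitz if the inhibitory coordinates are prescribed at the initial time and the excitatory ones at the final time. This exchange is in the spirit of Minty's parametrisation [11] and of the Potapov–Ginzburg transform [2]. We return to the initial value problem by a Gaussian estimate for the oscillation of an expanding map.

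That estimate is free of the dimension, so it also applies to networks of unbounded rank, such as ring networks and dense random graphs sampled from smooth kernels. There we need a weak Gaussian external field, which plays the role of a generic initial state. We do not treat a number of Hebbian patterns proportional to $N$, nor the scattering at exceptional points.

## 2 Definitions and Main Results

### 2.1 Finite $N$ dynamics

Let $\sigma\in\{-1,1\}^N$ and let $J$ be a real symmetric matrix. The energy is
$$H_N(\sigma)=-\frac1{2N}\sum_{i\ne j}J_{ij}\sigma_i\sigma_j ,$$
and the local field at site $i$ and time $t$ is
$$f_i(t)=\frac1N\sum_{j\ne i}J_{ij}\sigma_j(t)+e^{-t}\theta_i .$$
We call $\theta$ the *cue*. Until Section 2.4 it is zero.

Each site has an independent Poisson clock of rate 1. When it rings, the spin is replaced by a random sign with mean $\tanh(\beta f_i(t))$. For $\beta=\infty$ this mean is $\operatorname{sgn}f_i(t)$, with $\operatorname{sgn}0=0$. Observed at successive rings, this is the discrete time chain of [10]. The initial configuration is deterministic.

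### 2.2 Overlap representation and scaling

Let $V=V^+\oplus V^-$ be a real separable Hilbert space with scalar product $(\cdot,\cdot)$. Write $x=x^++x^-$ and
$$Cx=x^+-x^-,\qquad [x,x']=(x,Cx'),\qquad q(x)=[x,x],\qquad H(x)=-\tfrac12q(x).$$
To each site we attach a vector $\xi_i\in V$ with $|\xi_i|\le1$, which may depend on $N$. Let $\nu_N$ be the empirical distribution of these vectors. The *overlap* is
$$m(\sigma)=\frac1N\sum_i\xi_i\sigma_i,\qquad m^N(t)=m(\sigma(t)).$$
The accuracy with which the vectors represent $J$ is measured by
$$\eta_N=\max_\sigma\frac1N\sum_i\Big|\frac1N\sum_{j\ne i}J_{ij}\sigma_j-[\xi_i,m(\sigma)]\Big| .$$
If $J_{ij}=[\xi_i,\xi_j]$, then $\eta_N\le1/N$ and $H_N=NH(m)+\text{const}$.

**Assumption A.** As $N\to\infty$, the measures $\nu_N$ converge weakly to some $\nu$, and
$$\eta_N\to0,\qquad m^N(0)\to x,\qquad \beta=\beta_N\to\infty .$$
The value $\beta_N=\infty$ is allowed.

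Multiplying $J$ by a positive constant only rescales $\beta$ and $\theta$. Up to such a constant, the conditions on $\nu_N$ and $\eta_N$ hold in the following cases.

i) *Finitely many patterns.* Let $J_{ij}=\sum_{a,b=1}^p c_{ab}\,\alpha_i^a\alpha_j^b$ with $c$ any symmetric matrix. Suppose that each value of $\alpha_i\in\{-1,1\}^p$ has a positive limiting frequency. Write $c=L^{\mathsf T}CL$, with $L$ mapping $\mathbb R^p$ onto a space $V$ of dimension $\operatorname{rank}c$, and put $\xi_i=L\alpha_i$. Then $\nu$ has finite support, which spans $V$. The vector $m$ determines the limiting local fields. For invertible $c$ it is the usual overlap vector in other coordinates.

ii) *Kernels.* Let $J_{ij}=W(\omega_i-\omega_j)$, where $W$ is an even function on a torus given by an absolutely convergent Fourier series, and the empirical distribution of the $\omega_i$ converges. The coordinates of $\xi_i$ are $|\hat W_n|^{1/2}\cos(n\cdot\omega_i)$ and $|\hat W_n|^{1/2}\sin(n\cdot\omega_i)$. They belong to $V^+$ or $V^-$ according to the sign of $\hat W_n$.

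iii) *Dense random graphs.* Add independent, centred, uniformly bounded variables to the $J_{ij}$, $i<j$, in i) or ii). The added matrix has operator norm $O(\sqrt N)$ almost surely, so $\eta_N=O(N^{-1/2})$.

### 2.3 Limiting dynamics

In this subsection $V$ has finite dimension and $\nu$ is a probability measure on its unit ball.

#### 2.3.1 Existence

The set of possible overlaps is the compact convex set
$$M=\Big\{\int\xi\,a(\xi)\,\nu(d\xi):\ |a|\le1\Big\}.$$
It lies in the unit ball, and has interior points if the support of $\nu$ spans $V$. For $x\in V$ put
$$h(x)=\max_{v\in M}[v,x]=\int|[\xi,x]|\,\nu(d\xi),\qquad F(x)=\{v\in M:[v,x]=h(x)\}.$$
The face $F(x)$ consists of the overlaps obtained when every spin with a non-zero field $[\xi,x]$ follows that field.

**Definition 2.1.** A *path* from $x\in V$ is a locally Lipschitz map $\Gamma:[0,\infty)\to V$ with $\Gamma(0)=x$ and
$$\dot\Gamma(t)\in F(\Gamma(t))-\Gamma(t)\quad\text{for almost all }t.$$
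The set of points from which more than one path starts is denoted by $\mathcal E$.

Since $F(\lambda x)=F(x)$ for $\lambda>0$, the substitution
$$\tau=e^t-1,\qquad y(\tau)=e^t\,\Gamma(t)\tag{1}$$
turns this inclusion into $\dot y\in F(y)$. We also need approximate solutions.

**Definition 2.2.** Let $\delta\ge0$. A *$\delta$-path* from $x$ on $[0,S]$ is a map $y(\tau)=x+\int_0^\tau v$, with $v$ measurable and $M$-valued, such that
$$\int_0^S\big(h(y)-[v,y]\big)\,d\tau\le\delta .\tag{2}$$
The diameter of the set of endpoints $y(S)$ of all such maps is denoted by $D_{S,\delta}(x)$.

The integrand in (2) is non-negative, so the 0-paths correspond to paths under (1).

**Lemma 2.1.** *If $y,y'$ are $\delta$-paths on $[0,S]$, from any two points, then for $0\le a\le b\le S$*
$$q\big(y(b)-y'(b)\big)\ \ge\ q\big(y(a)-y'(a)\big)-4\delta .$$

Since $q$ is indefinite, this does not bound the distance between two paths. It nevertheless implies stability on average.

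**Theorem 2.2.** *Let $G$ be a standard Gaussian vector in $V^+$. For all $a\in V$ and $S,\varepsilon,\delta>0$,*
$$\mathbb E\,D_{S,\delta}(a+\varepsilon G)\le 50\,\sqrt S\,\exp\Big(\frac{S^2}{2\varepsilon^2}\Big)\,\delta^{1/4}.$$

The bound depends neither on $\nu$ nor on the dimensions of $V^+$ and $V^-$. It yields our main result.

**Theorem 2.3.** *Let $V$ have finite dimension.*

i) *A path starts from every point, and $\mathcal E$ has Lebesgue measure zero.*

ii) *Under Assumption A with $x\notin\mathcal E$, the Euler limit exists and equals the path $\Gamma_x$ from $x$: for every $T$,*
$$\sup_{t\le T}|m^N(t)-\Gamma_x(t)|\to0\quad\text{in probability.}$$

**Remark 2.1.** The sequence $\beta_N$ may be infinite or may grow arbitrarily slowly. Hence the zero temperature limit and the thermodynamic limit commute outside $\mathcal E$. The $[tN]$-th ring occurs at time $t+o(1)$, locally uniformly in $t$, so ii) also holds for the discrete time chain.

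#### 2.3.2 Singular regions, fixed points and traps

Suppose now that $\nu$ has finite support. Then $M$ is a polytope; let $n(M)$ be the number of its non-empty faces, including $M$ itself. A *region* is a maximal set on which $F(x)$ is constant. The regions are the cells, of all dimensions, cut out by the singular hyperplanes $[\xi,x]=0$, $\xi\in\operatorname{supp}\nu$.

**Theorem 2.4.** *Let $V$ have finite dimension and let $\nu$ have finite support. Then $\mathcal E$ is contained in finitely many hyperplanes. For $x\notin\mathcal E$ the following statements hold.*

i) *At every time $t$, the energy $H$ has a unique minimum point $v(t)$ on the face $F(\Gamma_x(t))$. The right derivative of $\Gamma_x$ is $v(t)-\Gamma_x(t)$.*

ii) *There are times $0=t_0<\dots<t_n=\infty$, with $n\le n(M)$, such that $v(t)$ has a constant value $v_j$ on $[t_{j-1},t_j)$, and*
$$H(v_1)>\dots>H(v_n).$$
*The path never returns to a region it has left.*

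iii) *We have $\Gamma_x(t)=v_n+O(e^{-t})$. If $v_n$ belongs to the last region visited, it is a strict local minimum of $H$ on $M$. Otherwise it lies on the boundary of that region, as do the traps of [10].*

iv) *Suppose that Assumption A holds with $J_{ij}=[\xi_i,\xi_j]$ and $\beta_N=\infty$, and that $v_n$ is a strict local minimum. Then the convergence in Theorem 2.3 ii) is uniform on $[0,\infty)$.*

Thus the velocity on a singular region is found by putting the spins with zero field into their ground state. The decrease of $H(v_j)$ resembles the improvement principle for fictitious play; see [3].

### 2.4 Networks of arbitrary rank

The initial overlap $x$ contributes $e^{-t}[\xi_i,x]$ to the local field. A cue $\theta_i=[\xi_i,u]$ therefore acts like a displacement of $x$ by $u$. We take the Gaussian cue
$$\theta_i=\varepsilon\sum_kg_k\,(\xi_i,e_k),\qquad\varepsilon>0,\tag{3}$$
where $(e_k)$ is an orthonormal basis of $V^+$ and the $g_k$ are independent standard Gaussian variables, independent of the updating. Each $\theta_i$ has variance at most $\varepsilon^2$. Put
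$$\delta_N=N^{-1/2}+\beta^{-1}+\eta_N .$$

**Theorem 2.5.** *Let $V$ have any finite dimension. Fix $N$, $J$, $\beta\in(0,\infty]$, the vectors $\xi_i$ and any initial configuration. Use the cue (3), and write $G=\sum_k g_ke_k$. Almost surely there is a unique path $\Gamma$ for the measure $\nu_N$ from $m^N(0)+\varepsilon G$, and*
$$\mathbb E\,\big|m^N(t)+\varepsilon e^{-t}G-\Gamma(t)\big|\le K(t,\varepsilon)\,\delta_N^{1/4},$$
*where $K(t,\varepsilon)$ depends only on $t$ and $\varepsilon$.*

**Theorem 2.6.** *Let $V$ be any separable Hilbert space. Suppose that Assumption A holds, and use the cue (3) with the same $\varepsilon$ and $(g_k)$ for all $N$. For each $t$ there is a $V$-valued measurable function $\mu(t)$ of $(g_k)$, determined by $\nu$, $x$ and $\varepsilon$, such that*
$$\mathbb E\,|m^N(t)-\mu(t)|\to0 .$$

So, given the cue, the limit retains none of the randomness of the updating. It does not depend on the sequence $\beta_N$, and no initial state is excluded.

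**Problem 1.** Is there an analogue of Theorem 2.6 for every bounded symmetric kernel, including those that are not of trace class?

## 3 Examples

**Example 1: sliding.** Take two equal blocks of spins with magnetisations $x_1,x_2$, and energy proportional to $-(x_1^2+x_1x_2-x_2^2)$. In these coordinates $M=[-1,1]^2$, and the local fields are proportional to $2x_1+x_2$ and $x_1-2x_2$.

The line $2x_1+x_2=0$ repels, and it is the set $\mathcal E$. Every path starting off this line reaches the line $x_1=2x_2$ in finite time, and slides along it towards $\pm(1,\frac12)$. Unlike the fixed points for Hebb's rule, these points are not vertices.

**Example 2: the random walk representation has no limit.** This representation records the magnetisation of each block of sites with equal $\alpha_i$. Take $p=1$ and $J_{ij}=-\alpha_i\alpha_j$, with $|\sum_i\alpha_i|\le1$ and $\beta=\infty$. Put $R=\sum_i\alpha_i\sigma_i$ and $U=\sum_i\sigma_i$.

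While $|R|\ge2$, an updated spin becomes $-\alpha_i\operatorname{sgn}R$, and $U$ has drift $-U+O(1)$. After a time of order 1 we have $|R|\le1$.

If $N$ is even, then $R=0$ and no spin flips again. If $N$ is odd, then $R=\pm1$ forever. The spins with $\alpha_i\sigma_i=R$ have zero field and flip at rate $\frac12$, and the others do not flip. The drift of $U$ is then
$$-\sum_i\sigma_i\,\frac{1+\alpha_i\sigma_iR}{2}=-\frac U2+O(1).$$
So $U/N$ freezes for even $N$ and decays like $e^{-t/2}$ for odd $N$. It has no Euler limit whenever its initial value has a non-zero limit.

**Example 3: a cubic energy.** Take two blocks of the same even size, with magnetisations $w$ and $x$, and energy $-Nw(1+x^2)$. An updated spin takes the value of lower energy, and ties are decided by a fair coin. Start anywhere in the open set $|x(0)|<-w(0)$.

Every updated spin of the first block becomes $+1$, so in the limit $w$ crosses zero at time $t_0=\log(1+|w(0)|)$. While $w<0$, the second block lowers $|x|$. It reaches exactly $x=0$ at time $\log(1+|x(0)|)+o(1)$, before $t_0$, and stays there.

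The stage $w=0$ lasts a tight number of updates. Once $w>0$, any update moves $x$ away from zero, and all later updates follow its sign. By symmetry the limit for $t>t_0$ is
$$x(t)=\pm\big(1-e^{-(t-t_0)}\big),$$
each sign having probability $\frac12$. The law of large numbers fails on an open set.

**Example 4: asymmetric couplings.** Take three blocks and, in the time scale (1), the fields
$$z_1=-y_1+y_2+y_3,\qquad z_2=-4y_1+2y_2+3y_3,\qquad z_3=y_3 .$$
The inclusion reads $\dot y_k=\operatorname{sgn}z_k$ if $z_k\neq0$, and $\dot y_k\in[-1,1]$ otherwise.

Start in the open cone $z_3>0$, $z_2<-5|z_1|$. First $z_1$ reaches zero. Then $\dot y=(0,-1,1)$ until $z_2$ reaches zero. From there both $\dot y=(\frac12,-\frac12,1)$ and $\dot y=(1,1,1)$ give solutions. So almost everywhere uniqueness can fail without symmetry.

## 4 Proofs

### 4.1 Proofs for $N$ finite

Here $V$ has finite dimension. We write $M_N$ and $h_N$ for the objects $M$ and $h$ built from $\nu_N$.

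**Lemma 4.1.** *Fix $T>0$, a deterministic cue $\theta$ and $u\in V$. Put $S=e^T-1$ and $\eta'=N^{-1}\sum_i|\theta_i-[\xi_i,u]|$. There are a random variable $\Delta$ and a random $\Delta$-path $y^N$ for $\nu_N$, from $m^N(0)+u$ on $[0,S]$, such that*
$$\mathbb E\sup_{t\le T}\big|e^tm^N(t)+u-y^N(e^t-1)\big|\le\frac{3e^T}{\sqrt N},\qquad \mathbb E\Delta\le6e^{2T}(\delta_N+\eta').$$

*Proof.* The drift of $m^N$ is $v-m^N$, where
$$v(t)=\frac1N\sum_i\xi_i\tanh(\beta f_i(t))\in M_N .$$
Put
$$y^N(e^t-1)=m^N(0)+u+\int_0^te^sv(s)\,ds,\qquad Z(t)=e^tm^N(t)+u-y^N(e^t-1).$$
Then $Z$ is a martingale starting at zero. Its jumps at time $s$ have norm at most $2e^s/N$ and occur at rate at most $N$. Hence $\mathbb E|Z(T)|^2\le2e^{2T}/N$, and Doob's inequality gives the first bound.

With $a_i=[\xi_i,y^N]$, the integrand in (2) equals
$$\frac1N\sum_i\big(|a_i|-a_i\tanh(\beta f_i)\big).$$
Each term is 2-Lipschitz in $a_i$, and
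$$\frac1N\sum_i|a_i-e^tf_i|\le|Z(t)|+e^T(\eta_N+\eta').$$
Moreover $|f|-f\tanh(\beta f)\le1/\beta$ for all real $f$. So the integrand is at most
$$e^T/\beta+2|Z(t)|+2e^T(\eta_N+\eta').$$
Let $\Delta$ be the integral in (2). Taking expectations and using $S\le e^T$ gives the second bound. ∎

The next lemma replaces $\nu_N$ by $\nu$. Let
$$\rho_N=\sup_{|z|\le1}|h_N(z)-h(z)|,$$
which is the Hausdorff distance between $M_N$ and $M$. If $\nu_N\to\nu$, then $\rho_N\to0$, since the functions $h_N$ are 1-Lipschitz and converge pointwise.

**Lemma 4.2.** *Let $y$ be a $\delta$-path for $\nu_N$ from $x'$ on $[0,S]$. Let $x\in V$ and $\kappa=|x-x'|+S\rho_N$. There is a $\delta'$-path $\tilde y$ for $\nu$ from $x$ with*
$$\sup|\tilde y-y|\le\kappa,\qquad \delta'=\delta+2S\kappa+2S\rho_N(|x'|+S).$$

*Proof.* Let $\tilde v$ be the point of $M$ nearest to $v=\dot y$, and put $\tilde y=x+\int\tilde v$. Then $|\tilde v-v|\le\rho_N$ and $|\tilde y-y|\le\kappa$. Consequently
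$$h(\tilde y)-[\tilde v,\tilde y]\le h(y)-[\tilde v,y]+2\kappa\le h_N(y)-[v,y]+2\rho_N|y|+2\kappa .$$
Integrate, using $|y|\le|x'|+S$. ∎

### 4.2 Proofs for the thermodynamic limit

#### Stability

*Proof of Lemma 2.1.* Let $v,v'$ be the two velocities. Since $[v',y]\le h(y)$ and $[v,y']\le h(y')$,
$$\frac12\frac d{d\tau}q(y-y')=[v-v',y-y']\ge-\big(h(y)-[v,y]\big)-\big(h(y')-[v',y']\big).$$
Integrate over $[a,b]$. ∎

We shall compare $\delta$-paths with a Lipschitz flow. For $\lambda>0$ let $b_\lambda(x)$ be the point of $M$ nearest to $\lambda Cx$. Projection onto a convex set is Lipschitz and monotone, so $b_\lambda$ is Lipschitz and
$$[b_\lambda(x)-b_\lambda(x'),x-x']\ge0 .\tag{4}$$
The point $b_\lambda(x)$ maximises $[v,x]-|v|^2/(2\lambda)$ over $v\in M$. Hence $h(x)-[b_\lambda(x),x]\le1/(2\lambda)$. For $\lambda=S/\delta$, every solution of $\dot y=b_\lambda(y)$ is therefore a $\delta$-path on $[0,S]$.

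**Lemma 4.3.** *Let $y_n$ be $\delta_n$-paths from $x_n$ on $[0,S]$, with $x_n\to x$ and $\delta_n\to\delta$. A subsequence converges uniformly to a $\delta$-path from $x$. Consequently $D_{S,\delta}$ is upper semicontinuous, a 0-path starts from every point, and every 0-path extends to $[0,\infty)$.*

*Proof.* Along a subsequence the $y_n$ converge uniformly and their velocities converge weakly in $L^2$. The limiting velocity takes values in $M$, because $M$ is closed and convex. The integral (2) converges. This proves the first assertion, and semicontinuity follows.

Applying it to the solutions of $\dot y=b_\lambda(y)$ with $\lambda\to\infty$ gives a 0-path from any point. Concatenation gives the extension. ∎

The following lemma is the central step.

**Lemma 4.4.** *Let $f:\mathbb R^k\to\mathbb R^k$ be continuous with $|f|\le S$, and suppose that $\Psi(u)=u+f(u)$ satisfies*
$$|\Psi(u)-\Psi(u')|\ge|u-u'|\quad\text{for all }u,u'.$$
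*Then $\Psi$ is a bijection. For $r>0$ put*
$$d(u)=\operatorname{diam}\{f(u'):|u'-u|\le r\},\qquad \ell(w)=\max\Big\{0,\ \sup_u\,(f(u),w)\Big\}.$$
*For a standard Gaussian vector $G$ and any $\varepsilon>0$,*
$$\mathbb E\,d(\varepsilon G)\le e\sqrt{4\pi Sr}\ \mathbb E\exp\big(\ell(G)/\varepsilon\big).$$

*Proof.* We may assume $k\ge1$. The map $\Psi$ is injective. For any $w$, the map $u\mapsto w-f(u)$ sends the closed ball of radius $S$ about $w$ into itself. By Brouwer's theorem it has a fixed point, so $\Psi$ is onto. Its inverse $B$ is 1-Lipschitz and satisfies $B(w)=w-f(B(w))$.

Fix $u$ and $w$, and let $u'=u+z$ with $|z|\le r$. We have
$$|B(w)-u'|\le|w-\Psi(u')|,\qquad B(w)-u'=w-\Psi(u')+f(u')-f(B(w)).$$
Therefore
$$\begin{aligned}|B(w)-u|^2&=|B(w)-u'|^2+2\big(B(w)-u',z\big)+|z|^2\\&\le|w-\Psi(u')|^2+2\big(w-\Psi(u'),z\big)+|z|^2+4Sr\\&=|w-u-f(u')|^2+4Sr .\end{aligned}$$
Let $\gamma_s$ be the centred Gaussian density with covariance $s^2I$, and choose $s^2=2Sr$. We have shown that
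$$\gamma_s(B(w)-u)\ge e^{-1}\gamma_s(w-b)\quad\text{for all } b\in A:=\{u+f(u'):|u'-u|\le r\}.\tag{5}$$

The set $A$ is compact and connected, with diameter $d(u)$. Its projection onto a suitable line is thus an interval of length $d(u)$. Each hyperplane orthogonal to the line through a point of this interval contains some $b\in A$. The integral of $\gamma_s(\cdot-b)$ over that hyperplane is $1/(s\sqrt{2\pi})$. By (5) and Fubini's theorem,
$$d(u)\le e\,s\sqrt{2\pi}\int\gamma_s(B(w)-u)\,dw .$$

Multiply by $\gamma_\varepsilon(u)$ and integrate over $u$. With $\rho^2=\varepsilon^2+s^2$ this gives
$$\mathbb E\,d(\varepsilon G)\le e\,s\sqrt{2\pi}\int\gamma_\rho(B(w))\,dw .$$
Finally,
$$\gamma_\rho(B(w))=\gamma_\rho\big(w-f(B(w))\big)\le\gamma_\rho(w)\exp\big(\ell(w)/\rho^2\big).$$
Since $\ell$ is non-negative and positively homogeneous, the last integral is at most $\mathbb E\exp(\ell(G)/\rho)\le\mathbb E\exp(\ell(G)/\varepsilon)$. ∎

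The integral $\int\sup_{b\in A}\gamma_s(w-b)\,dw$ behind this argument is the Wills functional of a multiple of $A$; compare [12].

*Proof of Theorem 2.2.* Let $\varphi$ be the time $S$ map of $\dot y=b_\lambda(y)$, with $\lambda=S/\delta$. For $u\in V^+$ put
$$\Psi(u)=\varphi(a+u)^+-a^+=u+f(u).$$
Then $f(u)=Sv^+$ for some $v\in M$. Hence $|f|\le S$, and $\ell(w)\le Sh(w)$ for $w\in V^+$.

By (4), the form $q$ of the difference of two solutions is non-decreasing. For $u,u'\in V^+$ this says
$$|\Psi(u)-\Psi(u')|^2\ge|u-u'|^2+|\varphi(a+u)^--\varphi(a+u')^-|^2 .$$
So Lemma 4.4 applies to $\Psi$, and
$$|\varphi(a+u)-\varphi(a+u')|\le\sqrt2\,|\Psi(u)-\Psi(u')| .\tag{6}$$

Let $y$ be any $\delta$-path from $a+u$. Since $\Psi$ is onto, there is $u'\in V^+$ with $\varphi(a+u')^+=y(S)^+$. Compare $y$ with the solution from $a+u'$. Their initial difference lies in $V^+$ and their final difference lies in $V^-$. Lemma 2.1 therefore gives
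$$|u-u'|^2+|y(S)-\varphi(a+u')|^2\le4\delta .$$

Put $r=2\sqrt\delta$. Every endpoint $y(S)$ is thus within $r$ of a point $\varphi(a+u')$ with $|u'-u|\le r$. By (6),
$$D_{S,\delta}(a+u)\le2r+\sqrt2\,\big(2r+d(u)\big)\le10\sqrt\delta+\sqrt2\,d(u).$$
Also $D_{S,\delta}\le2S$, and $\min\{2S,10\sqrt\delta\}\le\sqrt{20S}\,\delta^{1/4}$. Lemma 4.4 now yields
$$\mathbb E\,D_{S,\delta}(a+\varepsilon G)\le\sqrt S\,\delta^{1/4}\Big(\sqrt{20}+4e\sqrt\pi\ \mathbb E\,e^{Sh(G)/\varepsilon}\Big).$$
By Jensen's inequality,
$$\mathbb E\,e^{Sh(G)/\varepsilon}\le\int\mathbb E\,e^{S|(\xi,G)|/\varepsilon}\,\nu(d\xi)\le2e^{S^2/(2\varepsilon^2)} .$$
The theorem follows, since $\sqrt{20}+8e\sqrt\pi<50$. ∎

#### Euler limits

*Proof of Theorem 2.3.* Paths exist by Lemma 4.3. Let $\delta\to0$ in Theorem 2.2. For every $a$ and $S$ we get $D_{S,0}(a+u)=0$ for almost all $u\in V^+$. The set $\mathcal E$ is the union of the Borel sets $\{D_{S,0}>0\}$ over rational $S>0$. Hence
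$$\mathbb P(a+\varepsilon G\in\mathcal E)=0\quad\text{for every }a\in V,\tag{7}$$
and i) follows from Fubini's theorem.

For ii), apply Lemma 4.1 with $\theta=0$ and $u=0$, and then Lemma 4.2. After the substitution (1), $m^N$ is within $o(1)$ of a $\Delta_N'$-path for $\nu$ from $x$. Both the uniform error and $\Delta'_N$ tend to zero in probability. Since $x\notin\mathcal E$, Lemma 4.3 shows that all $\delta$-paths from $x$ are uniformly close to the unique 0-path when $\delta$ is small. ∎

*Proof of Theorem 2.5.* Uniqueness follows from (7), applied to $\nu_N$. Let $t>0$ and $S=e^t-1$, and abbreviate $D_\delta=D_{S,\delta}(m^N(0)+\varepsilon G)$.

Condition on $G$ and apply Lemma 4.1 with $T=t$ and $u=\varepsilon G$, so that $\eta'=0$. The expectation to be estimated is at most $3N^{-1/2}+\mathbb ED_\Delta$, and $\mathbb E(\Delta\mid G)\le\delta:=6e^{2t}\delta_N$.

In particular $\mathbb P(\Delta>2^j\delta\mid G)\le2^{-j}$. Each $D_{2^j\delta}$ is a function of $G$, so
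$$\mathbb ED_\Delta\le\mathbb ED_\delta+\sum_{j\ge0}2^{-j}\,\mathbb ED_{2^{j+1}\delta}\le200\sqrt S\,e^{S^2/(2\varepsilon^2)}\,\delta^{1/4}$$
by Theorem 2.2. Since $N^{-1/2}\le\delta_N^{1/4}$, the result follows. ∎

*Proof of Theorem 2.6.* Let $t>0$ and $S=e^t-1$. Choose also an orthonormal basis of $V^-$. Let $P_n$ be the orthogonal projection onto the span of the first $n$ vectors of each of the two bases, or all of them if there are fewer. Put
$$G_n=\sum_{k\le n}g_ke_k,\qquad \zeta_n=\int|\xi-P_n\xi|\,\nu(d\xi).$$
Then $\zeta_n\to0$. For fixed $n$, the corresponding integral $\zeta_{n,N}$ against $\nu_N$ tends to $\zeta_n$.

By (7), there is almost surely a unique path $\Gamma^{(n)}$ from $P_nx+\varepsilon G_n$ for the image of $\nu$ under $P_n$. Set
$$\mu_n=\Gamma^{(n)}(t)-\varepsilon e^{-t}G_n .$$
This is a bounded function of $(g_k)$. It is measurable because, by Lemma 4.3, paths depend continuously on the initial point outside $\mathcal E$.

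Condition on $(g_k)$ and apply Lemma 4.1 to the given network, with the vectors $P_n\xi_i$ in place of $\xi_i$ and with $u=\varepsilon G_n$. This replacement increases $\eta_N$ by at most $\zeta_{n,N}$, and $\mathbb E\eta'\le\varepsilon\zeta_{n,N}$. Then apply Lemma 4.2, and note that $|m^N-P_nm^N|\le\zeta_{n,N}$. For fixed $n$ we obtain
$$\mathbb E|m^N(t)-\mu_n|\le\zeta_n+\mathbb E\,D_{S,\Delta'}(P_nx+\varepsilon G_n)+o(1),$$
$$\mathbb E\Delta'\le6e^{2t}(1+\varepsilon)\zeta_n+o(1),$$
where $D$ refers to the projected measure.

For any $\delta>0$ we have $D_{S,\Delta'}\le D_{S,\delta}+2S\Delta'/\delta$. By Theorem 2.2,
$$\limsup_{N\to\infty}\mathbb E|m^N(t)-\mu_n|\le\zeta_n+K\delta^{1/4}+K\zeta_n/\delta ,$$
with $K$ depending only on $t$ and $\varepsilon$, and not on $n$. Letting $n\to\infty$ and then $\delta\to0$ shows that the left side tends to zero with $n\to\infty$.

By the triangle inequality, $(\mu_n)$ is a Cauchy sequence in $L^1$, and $m^N(t)$ converges to its limit $\mu(t)$. The $\mu_n$ were built from $\nu$, $x$, $\varepsilon$ and $(g_k)$ alone. ∎

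#### Properties of paths

From now on $V$ has finite dimension and $\nu$ has finite support.

**Lemma 4.5.** *For every 0-path $y$ on $[0,\infty)$ there are times $0=\tau_0<\dots<\tau_n=\infty$, with $n\le n(M)$, and numbers $\kappa_1<\dots<\kappa_n$, with the following properties.*

i) *$q(\dot y)=\kappa_j$ almost everywhere on $(\tau_{j-1},\tau_j)$.*

ii) *If $\tau_{j-1}\le a<b\le\tau_j$ and $b<\infty$, then replacing $y$ on $[a,b]$ by its linear interpolation gives another 0-path.*

*Proof.* Write $v=\dot y$. For $s>0$ the shift $y(\cdot+s)$ is a 0-path. By Lemma 2.1, $q(y(\tau+s)-y(\tau))$ is non-decreasing in $\tau$. Divide by $s^2$ and let $s\to0$. It follows that $q(v)$ is non-decreasing on the set where $y$ is differentiable.

Fix a face $F$ and let $T_F=\{\tau:F(y(\tau))=F\}$. For $w,w'\in F$ the function $[y(\tau),w-w']$ vanishes on $T_F$. Its derivative therefore vanishes at every non-isolated point of $T_F$ where it exists. So for almost all $\tau\in T_F$,
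$$v(\tau)\in F,\qquad [v(\tau),w-w']=0\quad\text{for all }w,w'\in F.$$
Any two vectors $v,v'$ with these properties satisfy $q(v)=[v,v']=q(v')$. Thus $q(v)$ takes at most $n(M)$ values outside a null set. Together with monotonicity this proves i).

The function $g(\tau)=h(y(\tau))$ is Lipschitz. For almost every $s$, the non-negative function $\tau\mapsto g(\tau)-[v(s),y(\tau)]$ vanishes and is differentiable at $\tau=s$. Hence $\dot g=q(v)$ almost everywhere, and $g$ is affine on $[a,b]$. Also $\frac d{d\tau}q(y)=2[v,y]=2g$.

For the mean velocity $\bar v=(y(b)-y(a))/(b-a)\in M$ we get
$$[\bar v,y(a)]+[\bar v,y(b)]=\frac{q(y(b))-q(y(a))}{b-a}=g(a)+g(b).$$
Since $[\bar v,y(a)]\le g(a)$ and $[\bar v,y(b)]\le g(b)$, both are equalities. The set $\{z:\bar v\in F(z)\}$ is convex, so it contains the whole segment from $y(a)$ to $y(b)$. This proves ii). ∎

*Proof of Theorem 2.4.* We first treat $\mathcal E$. By Lemma 4.5, a 0-path leads from $x$ to $z$ in time $S$ if and only if the following objects exist for some $n\le n(M)$: points $x=z_0,\dots,z_n=z$, durations $\lambda_j\ge0$ with sum $S$, and non-empty faces $F_j$, such that
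$$z_j-z_{j-1}\in\lambda_jF_j,\qquad F_j\subset F(z_{j-1})\cap F(z_j).$$
For a fixed sequence of faces these conditions are convex in $(z_j,\lambda_j)$.

Now $x\in\mathcal E$ means that two such systems have solutions with the same $x$ and $S$ and with endpoints $z\ne z'$. The condition $z\neq z'$ is a finite union of strict linear inequalities. Projections of convex sets are convex, so $\mathcal E$ is a finite union of convex sets. Each has measure zero by Theorem 2.3, and so lies in a hyperplane.

Let $x\notin\mathcal E$, and let $y$ be its 0-path. By uniqueness and Lemma 4.5 ii), $y$ has a constant velocity $v_j$ on each interval $(\tau_{j-1},\tau_j)$. Put $t_j=\log(1+\tau_j)$.

i) Fix $\tau\ge0$ and let $w$ maximise $q$ on $F=F(y(\tau))$. For vertices $w'$ of $F$ and $s\geq0$ we have
$$[w'-w,\,y(\tau)+sw]=s\,[w'-w,w]\le0 .$$
For the other vertices of $M$ the left side is negative at $s=0$, and hence for small $s$. So $w\in F(y(\tau)+sw)$ for small $s$.

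A 0-path can therefore continue from $y(\tau)$ with velocity $w$. By uniqueness, $w$ is the right derivative of $y$ at $\tau$. In particular $w$ is unique, and (1) gives i).

ii) The numbers $H(v_j)=-\kappa_j/2$ decrease strictly. By i), the face $F(y(\tau))$ determines the velocity, and hence the index $j$ with $\tau\in[\tau_{j-1},\tau_j)$.

For $w\in M$, the function $[v_j-w,y(\tau)]$ is affine and non-negative on that interval. If it vanishes at an interior point, it vanishes throughout. So $F(y(\tau))$ is constant on $(\tau_{j-1},\tau_j)$. The set of times spent in any one region is therefore an interval, possibly a single point.

iii) Write $v=v_n$. The estimate follows from $\dot\Gamma_x=v-\Gamma_x$ for $t>t_{n-1}$. It shows that $v$ lies in the closure of the last region.

If $v$ belongs to this region, then by i) it is the unique maximum point of $q$ on $F(v)$. Suppose it is not a strict local maximum of $q$ on $M$. Then there are non-zero $d_k\to0$ with $v+d_k\in M$ and
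$$q(d_k)\ge-2[v,d_k]\ge0 ,$$
where the second inequality holds because $v\in F(v)$.

Any limit point $d$ of $d_k/|d_k|$ satisfies $[v,d]=0$ and $q(d)\ge0$. Since $M$ is a polytope, $v+sd\in M$ for small $s>0$. This point lies in $F(v)$ and has $q(v+sd)\ge q(v)$, a contradiction.

iv) Let $\rho>0$ be so small that $H(w)>H(v)$ for all $w\in M$ with $0<|w-v|\le2\rho$. Since $M_N\to M$, there is $\kappa>0$ such that, for large $N$,
$$H\ge H(v)+2\kappa\quad\text{on }M_N\cap\{w:\rho\le|w-v|\le2\rho\}.$$
Choose $T$ such that $H(\Gamma_x(T))<H(v)+\kappa$ and $|\Gamma_x(t)-v|<\rho/2$ for all $t\ge T$.

By Theorem 2.3, with probability tending to 1, $m^N(T)$ is within $\rho$ of $v$ and $H(m^N(T))<H(v)+2\kappa$. At zero temperature $H(m^N)$ never increases, and the jumps of $m^N$ have norm at most $2/N$. So $m^N$ cannot cross the annulus, and $|m^N(t)-\Gamma_x(t)|\le2\rho$ for all $t\ge T$. As $\rho$ is arbitrarily small, iv) follows. ∎
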